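\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{An elementary proof of Pass's purity theorem for hybrid matching-hedonic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market with transferable utility and compact type spaces, in which the surplus depends on the buyer, the seller and the good they trade. Pass proved that stable matchings are pure, and consequently unique, when the surplus is Lipschitz and twisted on $z$-trivial splitting sets and the distribution of buyers is absolutely continuous. We give a short, self-contained proof which needs no convexification, no envelope theorem and no theorem on almost everywhere differentiability. The idea is to cover the interior buyers having more than one match by countably many compact sets, each disjoint from its own small translates along a coordinate axis. The only regularity required of the surplus is continuity and the existence of partial derivatives in the buyer's type.
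\end{abstract}

\section{Introduction}

This paper concerns the hybrid matching-hedonic model formulated by Dupuy, Galichon and Zhao \cite{DGZ} and studied for continuous types by Pass \cite{Pass}. A buyer $x$ and a seller $y$ who trade a good $z$ produce a surplus $s(x,y,z)$, which they may share as they please. The distributions of buyers and sellers are given, while that of goods is determined in equilibrium. The main theorem of \cite{Pass} (Theorem 4.9 there) states that if buyers are distributed absolutely continuously and $s$ is \emph{twisted on $z$-trivial splitting sets}, then every stable matching is \emph{pure}: a buyer's type almost surely determines both the seller and the good. Our purpose is to give a simpler proof of this theorem.

The proof in \cite{Pass} follows the standard route in optimal transport, taken for two marginals by Gangbo and McCann \cite{GM} and Levin \cite{Levin}, for hedonic markets by Chiappori, McCann and Nesheim \cite{CMN}, and for several marginals by Kim and Pass \cite{KP}. One replaces the buyers' payoff by its convexification, shows that the new payoff is Lipschitz, differentiates it almost everywhere by Rademacher's theorem, and applies the envelope theorem. The analytic difficulty, which is to show that the exceptional buyers form a null set, is carried by Rademacher's theorem.

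There are also arguments which do not differentiate a payoff. The closest to ours is that of Champion and De Pascale \cite{CDP}, who work directly with $c$-monotone transport plans for twisted costs. They use a lemma from geometric measure theory: for a measure which does not charge small sets, every cone with vertex at a typical point has positive mass (see also the account in \cite{PPS}). For costs given by the distance on certain metric measure spaces, Gigli \cite{Gigli} and Cavalletti and Huesmann \cite{CH} rule out the splitting of mass by comparing the volumes of disjoint evolutions along geodesics; the proof in \cite{CH} involves a discrete approximation of the target and a measurable selection theorem.

Like Champion and De Pascale, we start from monotonicity: two matched buyers cannot gain by swapping their matches. Our observation is that it suffices to apply this to two \emph{exceptional} buyers on the same coordinate line. By the twist condition, a buyer with two matches has a ``steep'' one and a ``flat'' one, as measured by the slope of the surplus in some coordinate direction. If two nearby buyers on a line in that direction both had this property, with the same thresholds, they would gain by swapping the steep match of the lower buyer for the flat match of the higher. So the set of such buyers misses its own small translates, and must be null. Only additivity and translation invariance of Lebesgue measure are involved. The complete proof takes about as much space as the one in \cite{Pass} takes with Rademacher's theorem and the Lipschitz estimate quoted.

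The ingredients are classical. Sorting points by rational thresholds is the device used to show that a function of one variable has only countably many corners (see, for example, Young \cite{Young}), and the argument with disjoint translates is the one in Vitali's construction of a non-measurable set. Uniqueness follows from the well known fact that payoffs supporting one stable matching support them all. Our contribution is the way these are combined.

The next section describes the model, and the third contains the entire proof of purity and uniqueness. The fourth section records a variant for some singular distributions of buyers; it is not needed for the main theorem, and is proved in an appendix. We conclude in the fifth section.

\section{The model}\label{sect: model}

Let $X \subset \mathbb{R}^{n}$, $Y \subset \mathbb{R}^{n_y}$ and $Z \subset \mathbb{R}^{n_z}$ be nonempty compact sets of buyers, sellers and goods, and let $\mu$ and $\nu$ be Borel probability measures on $X$ and $Y$. We write $X^0$ for the interior of $X$, $P_X$ for the projection of $X \times Y \times Z$ onto $X$, and $w=(y,z)$ for a seller-good pair. Throughout, we assume that:
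\begin{enumerate}
\item the boundary $\partial X$ has Lebesgue measure zero;
\item the surplus $s: X \times Y \times Z \to \mathbb{R}$ is continuous, and the vector $D_xs(x,w)$ of its partial derivatives in $x$ exists whenever $x \in X^0$.
\end{enumerate}
Both assumptions hold in \cite[Theorem 4.9]{Pass}, where the three spaces are closures of bounded open sets with smooth boundaries and $s$ is Lipschitz and differentiable. We do not ask that $D_xs$ be continuous or bounded.

A \emph{matching} is a Borel probability measure $\gamma$ on $X \times Y \times Z$ with marginals $\mu$ on $X$ and $\nu$ on $Y$. It is \emph{stable} if there are \emph{payoff functions} $U:X \to \mathbb{R}$ and $V:Y \to \mathbb{R}$ satisfying
\begin{equation}\label{stable}
U(x)+V(y) \geq s(x,y,z) \quad \text{for all } (x,y,z),
\end{equation}
with equality $\gamma$ almost everywhere. No regularity is imposed on $U$ or $V$.

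\begin{definition}\textbf{(Purity)}
A matching $\gamma$ is \emph{pure} if $\gamma=(Id,F)_\#\mu$ for some Borel map $F=(F_Y,F_Z):X \to Y \times Z$; that is, if $\gamma$ is the image of $\mu$ under $x \mapsto (x,F(x))$.
\end{definition}

\section{Purity and uniqueness}

We first recall two definitions from \cite{Pass}, which adapt those of \cite{KP}. We need the second only at interior points.

\begin{definition}\textbf{($z$-trivial splitting sets)}
A subset of $Y \times Z$ is a \emph{$z$-trivial splitting set at $x$} if some function $V_x:Y \to \mathbb{R}$ satisfies $s(x,y,z) \leq V_x(y)$ for all $(y,z)$, with equality on that subset.
\end{definition}

\begin{definition}\textbf{(Twist on $z$-trivial splitting sets)}
The surplus is \emph{twisted on $z$-trivial splitting sets}, or satisfies (TzSS), if for each $x \in X^0$ the map $w \mapsto D_xs(x,w)$ is injective on every $z$-trivial splitting set at $x$.
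\end{definition}

\begin{theorem}\label{purity}
In the setting of Section \ref{sect: model}, let $s$ satisfy (TzSS) and let $\mu$ be absolutely continuous with respect to Lebesgue measure. Then every stable matching is pure.
\end{theorem}

The proof has three steps. The first and last are routine; the second takes the place of convexification, Rademacher's theorem and the envelope theorem.

\begin{proof}
\emph{Step 1: No swap is profitable.} Let $\gamma$ be stable, with payoffs $U$ and $V$, and let $S$ be the closure of the set where equality holds in \eqref{stable}. Then $S$ is compact and $\gamma(S)=1$. For $(x,y,z)$ and $(x',y',z')$ in the equality set, and any $\zeta \in Z$,
\begin{gather*}
s(x,y,\zeta) \leq U(x)+V(y) = s(x,y,z),\\
s(x',y,z)+s(x,y',z') \leq U(x')+V(y)+U(x)+V(y') = s(x,y,z)+s(x',y',z').
\end{gather*}
The inequalities between the outer terms extend to $S$, as $s$ is continuous. The first shows that $S_x:=\{w:(x,w) \in S\}$ is a $z$-trivial splitting set at $x$, with $V_x(y)=\max_\zeta s(x,y,\zeta)$. The second reads
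\begin{equation}\label{swap}
s(x',w)-s(x,w) \leq s(x',w')-s(x,w') \quad \text{for } w \in S_x,\ w' \in S_{x'}.
\end{equation}

\emph{Step 2: Almost no buyer has two matches.} Suppose that $x \in X^0$ and that $S_x$ contains two points. By (TzSS), we can label them $w_-$ and $w_+$, and choose a coordinate vector $e$ and rationals $a,b$, so that the partial derivatives in the direction $e$ satisfy
$$
\partial_e s(x,w_-)<a<b<\partial_e s(x,w_+).
$$
Hence there is a rational $\delta>0$ such that, for all $t \in [0,\delta]$,
\begin{equation}\label{corner}
x \pm te \in X, \qquad
\begin{aligned}
s(x,w_-)-s(x-te,w_-) &\leq at,\\
s(x+te,w_+)-s(x,w_+) &\geq bt.
\end{aligned}
\end{equation}

Now fix $e$, $a<b$ and $\delta$, and let $K$ be the set of all $x \in X$ for which some $w_-,w_+ \in S_x$ satisfy \eqref{corner} for all $t \in [0,\delta]$. These are closed conditions on the triple $(x,w_-,w_+)$, so $K$ is the projection of a compact set, and is compact. Suppose that $x$ and $x'=x+te$ both lie in $K$, with $0<t\leq\delta$, and let $w_\pm$ and $w'_\pm$ be the corresponding pairs. Then \eqref{swap} and \eqref{corner} give
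$$
bt \leq s(x',w_+)-s(x,w_+) \leq s(x',w'_-)-s(x,w'_-) \leq at,
$$
contradicting $a<b$. The translates $K+(\delta/j)e$, $j=1,2,\dots$, are therefore pairwise disjoint. They lie in one bounded set and have the same Lebesgue measure, so that measure is zero.

Let $N$ be the union of $\partial X$ and the countably many sets $K$. Then $\mu(N)=0$, and $S_x$ has at most one point when $x \notin N$.

\emph{Step 3: The map.} The Borel set $A=P_X(S) \setminus N$ has $\mu(A)=1$. For $x \in A$, let $F(x)$ be the only point of $S_x$, and take $F$ constant outside $A$. This map is Borel, because for closed $C \subseteq Y \times Z$ the set $A \cap F^{-1}(C)$ is the intersection of $A$ with the compact set $P_X(S \cap (X \times C))$. For $\gamma$ almost every $(x,w)$ we have $x \in A$ and $w \in S_x$, so that $w=F(x)$. Thus $\gamma=(Id,F)_\#\mu$.
\end{proof}

Step 3 shows that \emph{every} matching concentrated on $S$ equals $(Id,F)_\#\mu$. This gives the uniqueness result \cite[Corollary 4.10]{Pass} without appeal to a duality theorem. (Existence of a stable matching is a separate result of \cite{Pass}, which we neither use nor reprove.)

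\begin{corollary}\label{unique}
Under the hypotheses of Theorem \ref{purity}, there is at most one stable matching.
\end{corollary}

\begin{proof}
Let $\gamma$ and $\bar\gamma$ be stable, with payoffs $(U,V)$ and $(\bar U,\bar V)$. By \eqref{stable}, these four functions are bounded below. We may take them to be Borel: passing to lower semicontinuous envelopes preserves \eqref{stable}, as $s$ is continuous, and does not increase the functions, so equality persists wherever it held. Since $U+V=s$ holds $\gamma$ almost everywhere, $U$ and $V$ are essentially bounded for $\mu$ and $\nu$ respectively, and likewise for $\bar U$ and $\bar V$. The two matchings have the same marginals on $X$ and $Y$, so
$$
\int (U+V-s)\,d\bar\gamma+\int(\bar U+\bar V-s)\,d\gamma
=\int (U+V-s)\,d\gamma+\int(\bar U+\bar V-s)\,d\bar\gamma=0.
$$
Both integrands are nonnegative. Hence $\bar\gamma$ is concentrated on the set $S$ built from $U$ and $V$, and $\bar\gamma=(Id,F)_\#\mu=\gamma$.
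\end{proof}

\section{Singular distributions of buyers}

For many two marginal problems, absolute continuity can be relaxed to the requirement that $\mu$ not charge sets of codimension one \cite{GM,CDP}. Our argument gives a result of this kind as well, if buyers are compared in all directions at once. By a \emph{Lipschitz hypersurface} we mean the graph of a real valued Lipschitz function over a hyperplane in $\mathbb{R}^n$ (a point, when $n=1$).

\begin{proposition}\label{singular}
In the setting of Section \ref{sect: model}, let $s$ satisfy (TzSS), and let $s(\cdot,w)$ be differentiable on $X^0$ for each $w$. If $\mu$ gives no mass to $\partial X$ or to any Lipschitz hypersurface, then every stable matching is pure, and there is at most one.
\end{proposition}

The proof is in the appendix. A standard example shows that the condition on hypersurfaces cannot simply be dropped.

\begin{example}\textbf{(Buyers on a hyperplane)}
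Let $X=Y$ be the closed unit ball of $\mathbb{R}^n$, $Z=[-1,1]$ and $s(x,y,z)=x\cdot y-z^2$. Every $z$-trivial splitting set lies in $\{z=0\}$ and $D_xs=y$, so (TzSS) holds. Let $\mu$ be concentrated on $X^0 \cap \{x_1=0\}$ and let $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$, where $e_1$ is the first coordinate vector. Then $\mu\otimes\nu\otimes\delta_0$ is stable, with $U(x)=|x_1|$, $V(\pm e_1)=0$ and $V=1$ elsewhere, but it is not pure.
\end{example}

\section{Conclusion}

For an absolutely continuous distribution of buyers and a surplus satisfying (TzSS), purity in the model of Section \ref{sect: model} rests on two consequences of stability. Matched agents trade a good which maximizes their joint surplus, and so a buyer's different matches have different slopes. No swap is profitable, and so the buyers having two different slopes form a null set. The payoff functions serve only to establish these two facts, and their regularity plays no role.

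\appendix
\section{Proof of the result for singular distributions: Proposition \ref{singular}}

\begin{proof}
Absolute continuity was used only in Step 2, which we now replace. Given distinct $p_-,p_+ \in \mathbb{Q}^n$ and a rational $\delta>0$, set $q=p_+-p_-$ and $\varepsilon=|q|/4$. Let $K$ be the set of $x \in X$ for which there are $w_-,w_+ \in S_x$ with
$$
x+h \in X \quad\text{and}\quad s(x+h,w_\pm)-s(x,w_\pm) \geq p_\pm\cdot h-\varepsilon|h| \qquad \text{for all } |h| \leq \delta.
$$
As before, $K$ is compact. If $x \in X^0$ and $S_x$ contains two points $w_\pm$, the gradients $D_xs(x,w_\pm)$ are distinct by (TzSS). Rational vectors $p_\pm$ close enough to them satisfy $|p_\pm-D_xs(x,w_\pm)|<\varepsilon$, and then differentiability gives $x \in K$ for small $\delta$. It therefore suffices to show that $\mu(K)=0$ for each of these countably many sets.

If $x$ and $x'=x+h$ lie in $K$ and $|h| \leq \delta$, then \eqref{swap} gives
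$$
p_+\cdot h-\varepsilon|h| \leq s(x',w_+)-s(x,w_+) \leq s(x',w'_-)-s(x,w'_-) \leq p_-\cdot h+\varepsilon|h|.
$$
Together with the same inequality for $x$ and $x'$ interchanged, this yields $|q\cdot h| \leq |q||h|/2$. The component of $h$ along $q$ is thus no longer than its component in $q^\perp$. Consequently, each nonempty subset of $K$ of diameter at most $\delta$ is the graph of a $1$-Lipschitz function $g$ on a subset of $q^\perp$. The formula $\xi \mapsto \inf_\eta\,[g(\eta)+|\xi-\eta|]$ extends $g$ to a $1$-Lipschitz function on all of $q^\perp$. Finitely many such subsets cover $K$, so $\mu(K)=0$. Step 3 and the proof of Corollary \ref{unique} now apply unchanged.
\end{proof}

\end{document}
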